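# A Short Proof of Constant Regret for Learning the $c\mu$ Rule in Parallel Server Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnasamy, Arapostathis, Johari and Shakkottai showed that an almost greedy version of the $c\mu$ rule has constant holding-cost regret in a parallel server system with unknown service rates, provided that the $c\mu$ rule itself has exponentially decaying busy periods. We give a short, self-contained proof. The main observation is that adding or removing one job changes an exponential moment of the emptying time by at most a constant factor. This moment is therefore a Lyapunov function for the learning system too, and one martingale estimate replaces the monotone coupling, the dominating system and the counting of busy cycles. The proof also gives the explicit rate $\exp(-\gamma\log^3 t)$ for the queue-length error.

*Key words:* parallel server systems, $c\mu$ rule, regret, Lyapunov functions

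*MSC subject classification:* 68M20, 93E35

## 1. Introduction.

We study a discrete-time system in which $K$ servers are shared by $U$ queues. A job in queue $i$ costs $c_i$ per time-slot, and server $j$ completes it with probability $\mu_{ij}$. The $c\mu$ rule assigns servers according to the weights $c_i\mu_{ij}$. A scheduler that does not know $\mu$ must estimate it from its own assignments, and its *regret* is its expected cumulative cost in excess of that of the $c\mu$ rule.

Krishnasamy, Arapostathis, Johari and Shakkottai [4] introduced the $c\hat\mu$ algorithm, which uses empirical rates and explores, rarely, while some link has too few samples. Their main result [4, Theorem 5.1] assumes that the $c\mu$ system has exponentially decaying busy periods. It states that the expected distance between the two queue-length vectors then vanishes faster than every power of $t$, so that the regret is bounded.

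The proof in [4] passes through six lemmas. It shows that the $c\mu$ rule preserves the order of queue-states, dominates the learner by an auxiliary system with extra arrivals, and counts the busy cycles of that system. Separate estimates then show that exploration stops and that each of the two systems empties.

Our proof has three parts.

1. **A Lyapunov function that tolerates exploration.** Let $\tau$ be the emptying time under the $c\mu$ rule, and let $V(q)=\mathbb E_q[r^\tau]$. An extra job affects no other job until its queue is served, and at that moment it can be removed with probability bounded below. It follows that $\log V$ is Lipschitz, so rare exploration cannot spoil the drift of $V$.

2. **Learning the rule.** Exploration supplies enough samples for the estimated rule to be correct after time $\sqrt t$. This part is a shortened form of [4, Lemma D.1].

3. **One event for free exploration and coupling.** Call a block of slots *good* if every link is sampled during it and both systems are empty at its end. The Azuma–Hoeffding inequality gives a linear number of good blocks before time $t$. After the last of them, the two systems agree up to time $t$.

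### 1.1. Related work.

The optimality of the $c\mu$ rule for a single server is classical [1]. Regret in queues with unknown service rates has been studied for server selection [5, 9] and for dispatching [2]. Van Kempen et al. [10] obtain bounded regret for a two-server routing rule, using a drift analysis and episodes that begin at the empty state. These papers treat other models and algorithms, and we know of no proof of the present theorem besides that in [4].

Several of our ingredients are borrowed. The excursion that samples all the links of one queue comes from [4, Lemma D.2]. The closest precedent for Lemma 3.1 is the proof of [4, Theorem 4.2]. For $2\times2$ systems, it uses monotonicity to compare mean emptying times from states that differ by one job, and then applies a theorem of Spieksma and Tweedie [8]. Our comparison is multiplicative and needs no monotonicity, a property that can fail for the max-weight form of the rule (Example A.1).

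Exponential moments of hitting times are standard Lyapunov functions [6, Chapter 15], and the persistence of geometric drift under perturbation is studied in [7]. Adding the Lyapunov functions of two systems, and treating large and small values of the sum separately, is the usual route to Harris' theorem; see [3].

### 1.2. Organization of the paper.

Section 2 fixes the model and the algorithm. Section 3 constructs the Lyapunov function, and Section 4 proves the theorem. Appendix A, which the proof does not use, shows that the conventions we make explicit cannot be dropped.

## 2. Problem Setting.

We write $|\cdot|$ for the $\ell_1$ norm and $e_i$ for the $i$th unit vector. Logarithms are natural. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on the system and its initial state but not on $t$.

### 2.1. The parallel server system.

A *schedule* is a set of links $(i,j)\in[U]\times[K]$ that uses each server at most once. It is *feasible* at $q\in\mathbb Z_+^U$ if it uses each queue $i$ at most $q_i$ times. In each slot, a scheduled link $(i,j)$ succeeds with probability $\mu_{ij}$, and queue $i$ receives a job with probability $\lambda_i$, all independently. If $S(t)$ and $A(t)$ count the successes and arrivals at each queue, then
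$$Q(t+1)=(Q(t)-S(t))^++A(t),\qquad\text{so that}\qquad |Q(t+1)-Q(t)|\le K+U. \tag{1}$$

Costs are positive, and we assume
$$0<\lambda_i<1,\qquad 0\le\mu_{ij}<1. \tag{2}$$
For $K\ge2$ this is implicit in [4], whose proof needs the system to empty and needs the constant $\theta$ of its Appendix E to be positive. For $K=1$, rates equal to one are covered by Remark 4.1.

### 2.2. The $c\mu$ rule.

The rule is described in two ways in [4], and we treat both. For a rate matrix $\nu$, give link $(i,j)$ the weight $c_i\nu_{ij}$, and define the schedule $\phi_\nu(q)$ in one of the following ways.

- *Priority form* [4, Section 5.3]. Scan the links by decreasing weight, breaking ties in a fixed order. Keep a link if the schedule remains feasible at $q$.
- *Max-weight form* [4, Algorithm 1]. Take a feasible schedule of largest total weight. Ties are broken by a fixed work-conserving rule: no server idles while a job is unassigned.

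As in [4], the rule must be unambiguous at the true rates. For the priority form, this is the condition $\Delta>0$ of [4]: links with a common queue or server have different weights, unless both weights are zero. For the max-weight form, it means that at each state all maximizers contain the same positive-rate links. For that form, the theorem is false under $\Delta>0$ alone (Example A.3).

Queue $i$ is *served at $q$* if $\phi_\mu(q)$ contains a link $(i,j)$ with $\mu_{ij}>0$. We use only three properties of the rule.

**Observation 1.**

(a) *If queue $i$ is not served at $q+e_i$, then $\phi_\mu(q)$ and $\phi_\mu(q+e_i)$ have the same positive-rate links.*

(b) *If a nonempty queue has a positive-rate link, then some queue is served. Moreover, $\phi_\mu(Ke_i)$ consists of all $K$ links of queue $i$.*

(c) *There is $\eta>0$ such that $\phi_\nu=\phi_\mu$ whenever $\max_{i,j}|\nu_{ij}-\mu_{ij}|<\eta$ and $\nu$ vanishes wherever $\mu$ does.*

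*Proof.* Part (b) is immediate for both forms.

Consider the max-weight form. In (a), the positive-rate part of $\phi_\mu(q+e_i)$ is feasible at $q$, so it is a maximizer there. In (c), there are finitely many schedules, so strict comparisons survive a small perturbation. The maximizers remain tied because they differ only in zero-rate links.

Consider the priority form. In (a), the scan at $q+e_i$ rejects each positive-rate link of queue $i$ because its server is taken. The scan at $q$ therefore makes the same decisions on all positive-rate links. In (c), each decision depends only on the earlier decisions at the same queue or server, and a small perturbation preserves the order of the links there. ∎

### 2.3. The $c\hat\mu$ algorithm and its regret.

Let $N_{ij}(t)$ count the slots before $t$ in which $(i,j)$ was scheduled. Let $\hat\mu_{ij}(t)$ be the fraction of successes among them, defined arbitrarily if there are none. As in [4], every scheduled link yields a sample, even in an exploring slot in which its queue has no job for it. Set
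$$N_{\min}(t)=\min_{i,j}N_{ij}(t),\qquad \Upsilon(t)=\max\{1,\,2\log^3(t-1)\},\qquad \beta_t=\min\Bigl\{1,\frac{3U\log^2t}{t}\Bigr\}.$$

Fix $U$ schedules that together contain all links. In slot $t\ge2$, the algorithm independently draws a coin $B(t)\sim\mathrm{Bernoulli}(\beta_t)$ and one of these schedules uniformly at random. If $B(t)=1$ and $N_{\min}(t)<\Upsilon(t)$, it *explores* by using the drawn schedule. Otherwise it *exploits* by using $\phi_{\hat\mu(t)}(Q(t))$. Its choices in earlier slots are immaterial.

Let $Q$ and $Q^*$ be the queue-lengths under the $c\hat\mu$ algorithm and the $c\mu$ rule. The regret is
$$\Psi(T)=\sum_{t=1}^T\sum_{i=1}^U c_i\,\mathbb E\bigl[Q_i(t)-Q_i^*(t)\bigr].$$

The two systems share their initial state and their arrivals. The service outcomes of each system in slot $t$ are given by one fixed function of its state, its schedule and a fresh random variable common to both. Thus equal states and equal schedules produce equal transitions. Any such coupling is allowed, including that of [4, Appendix D], which attaches a uniform variable to each job position.

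## 3. Stability of the $c\mu$ Rule under Exploration.

Let $X$ be the Markov chain of the $c\mu$ system, with kernel $P$, and let $\tau=\inf\{n\ge0:X(n)=0\}$. The hypothesis of [4, Theorem 5.1] is the bound
$$\mathbb P_q\bigl[\tau>C_1\kappa\log t+C_2\,q\cdot\alpha+C_3\bigr]\le t^{-\kappa}\qquad\text{for all }\kappa, \tag{3}$$
where $C_1,C_2,C_3$ and the vector $\alpha$ are fixed. It says that $\tau$ has an exponential tail. We need only the consequence
$$\mathbb E_{q_0}[r^\tau]<\infty\quad\text{for some }r>1\text{ and some }q_0\ne0. \tag{H}$$

Under (H), every queue has a positive-rate link, since otherwise an arrival to it in the first slot would give $\tau=\infty$. By Observation 1(b), some queue is then served at every $q\neq0$.

We single out three outcomes of a slot in which $\phi_\mu$ is used:

- an *up-move at $i$*: a single arrival, at queue $i$, and no success;
- a *down-move at a served queue $i$*: no arrival, and a single success, at queue $i$;
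- a *pause*: no arrival and no success.

With $\mu_+$ denoting the smallest positive rate, each has probability at least
$$p:=\lambda_{\min}\,\mu_+\,(1-\lambda_{\max})^U(1-\mu_{\max})^K>0.$$

**Lemma 3.1.** *Under (H), the function $V(q)=\mathbb E_q[r^\tau]$ is finite, and there are constants $b$ and $M>1$ such that, for all $q,q'$,*
$$V(q)\ge r^{|q|/K},\qquad PV(q)\le r^{-1}V(q)+b,\qquad V(q')\le M^{|q'-q|}\,V(q). \tag{4}$$

*Proof.* For now, allow $V$ to be infinite. Conditioning on the first step gives $V(q)=rPV(q)$ for $q\ne0$. Hence
$$V(q)\ge pV(q')\qquad\text{whenever } q\ne0 \text{ and } P(q,q')\ge p. \tag{5}$$
In particular, an up-move gives $V(q+e_i)\le V(q)/p$ for $q\ne0$.

We claim that also $V(q)\le V(q+e_i)/p$ for every $q$. We may assume $V(q+e_i)<\infty$. Start $X$ at $q$, and let
$$\sigma=\inf\{n\ge0:\ \text{queue } i \text{ is served at } X(n)+e_i\}.$$
Since queue $i$ is served at $e_i$, we have $\sigma\le\tau$. For $n<\sigma$, Observation 1(a) shows that the increments from $X(n)$ and from $X(n)+e_i$ have the same law. Up to time $\sigma$, the process $X+e_i$ is therefore a $c\mu$ chain started at $q+e_i$, and it has not visited $0$. In particular, $\sigma<\infty$ almost surely. The strong Markov property for each chain, with (5) applied to a down-move at $i$, gives
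$$V(q+e_i)=\mathbb E_q\bigl[r^\sigma V(X(\sigma)+e_i)\bigr]\ \ge\ p\,\mathbb E_q\bigl[r^\sigma V(X(\sigma))\bigr]=pV(q).$$
This proves the claim.

Every state is obtained from $q_0$ by first adding and then removing jobs, so $V$ is finite. As $V(0)=1$, its values at neighboring states differ by a factor of at most $M=\max\{1/p,V(e_1),\dots,V(e_U)\}$. This gives the third inequality in (4). The second holds with $b=PV(0)$, and the first holds because at most $K$ jobs leave in a slot. ∎

## 4. Learning the $c\mu$ Rule with Constant Regret.

**Theorem 4.1.** *Suppose that (3), or just (H), holds. For every initial state there are constants $C,\gamma>0$ such that*
$$\mathbb E\,|Q(t)-Q^*(t)|\le C\exp(-\gamma\log^3t)\qquad\text{for all }t\ge1.$$
*Consequently, $t^k\,\mathbb E|Q(t)-Q^*(t)|\to0$ for every $k\in\mathbb N$, and $\Psi(T)$ converges to a finite limit as $T\to\infty$.*

The two systems can be separated by a wrong estimate or by exploration. We first rule out wrong estimates after time $s:=\lceil\sqrt t\rceil$. At that time the systems hold only $O(\sqrt t)$ jobs, so the drift of $V$ brings them near the origin on the order of $t$ times before the horizon. Each visit offers a fixed chance to sample every link and to empty both systems together.

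### 4.1. The estimated rule is eventually correct.

**Lemma 4.1.** *Let $\mathcal G_t$ be the event that $\phi_{\hat\mu(l)}=\phi_\mu$ for all $l\ge s$. Then $\mathbb P[\mathcal G_t^c]\le e^{-\Omega(\log^3t)}$.*

*Proof.* Let $t$ be large, let $n_0=\frac1{64}\log^3t$, and consider the slots $l\in[t^{1/4},t^{1/2})$. If $N_{\min}(l)\ge\Upsilon(l)$ in one of them, then $N_{\min}(s)\ge2\log^3(t^{1/4}-1)\ge n_0$.

Otherwise, the algorithm explores in each of these slots for which $B(l)=1$. Then $N_{ij}(s)\ge Y_{ij}$, where $Y_{ij}$ counts the slots in the interval with $B(l)=1$ and with $(i,j)$ in the drawn schedule. Unconditionally, $Y_{ij}$ is a sum of independent Bernoulli variables, and
$$\mathbb EY_{ij}\ \ge\sum_{t^{1/4}\le l<t^{1/2}}\frac{3\log^2l}{l}=(7+o(1))\,n_0.$$
The Chernoff bound $\mathbb P[Y\le\mathbb EY/2]\le e^{-\mathbb EY/8}$ gives $\mathbb P[N_{\min}(s)<n_0]\le UKe^{-n_0/2}$.

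The successive samples of a link are i.i.d. By Hoeffding's inequality, the average of its first $n$ samples is in error by at least $\eta$ with probability at most $2e^{-2\eta^2n}$. A sampled link of rate zero is estimated exactly. Observation 1(c) now yields
$$\mathbb P[\mathcal G_t^c]\le UK\Bigl(e^{-n_0/2}+\sum_{n\ge n_0}2e^{-2\eta^2n}\Bigr)=e^{-\Omega(\log^3t)}.\qquad∎$$

### 4.2. Proof of Theorem 4.1.

Fix a large $t$. Let $\widetilde Q$ be the learning system run on the same random inputs, except that from slot $s$ onward it exploits with $\phi_\mu$. It equals $Q$ on $\mathcal G_t$. We prove that
$$\mathbb P[\widetilde Q(t)\ne Q^*(t)]\le e^{-\Omega(t)}. \tag{6}$$
Let $\mathcal F_l$ be the history before slot $l$, and put $W(l)=V(\widetilde Q(l))+V(Q^*(l))$.

*Step 1: With many jobs, $W$ drifts down.* Let $\rho=(1+r^{-1})/2$. Since $t$ is large, for all $l\ge s$ we have
$$\beta_l\le\tfrac12\qquad\text{and}\qquad r^{-1}+\beta_lM^{K+U}\le\rho.$$
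If $B(l)=0$, then $\widetilde Q$ moves according to $P$. In any case, (1) and (4) show that $V(\widetilde Q)$ grows by a factor of at most $M^{K+U}$. Thus $\mathbb E[W(l+1)\mid\mathcal F_l]\le\rho W(l)+2b$, and iteration gives
$$\mathbb E[W(l+m)\mid\mathcal F_l]\le\rho W(l)+\frac{2b}{1-\rho}\qquad\text{for all }l\ge s,\ m\ge1.$$
Since $V(q)\to\infty$ as $|q|\to\infty$, there are $\varepsilon>0$ and $d\in\mathbb N$, independent of $m$, such that
$$\mathbb E[W(l+m)\mid\mathcal F_l]\le e^{-\varepsilon}W(l)\qquad\text{if }|\widetilde Q(l)|+|Q^*(l)|>d. \tag{7}$$

*Step 2: With few jobs, a block has a fixed chance of being good.* Set $m=d+2KU$ and $l_k=s+km$. The block $[l_k,l_{k+1})$ is *good* if $\widetilde Q$ schedules every link during it and $\widetilde Q(l_{k+1})=Q^*(l_{k+1})=0$. Let $I_k$ be the indicator of this event. We claim that
$$\mathbb E[I_k\mid\mathcal F_{l_k}]\ge\delta:=(p/2)^m\qquad\text{if }|\widetilde Q(l_k)|+|Q^*(l_k)|\le d. \tag{8}$$
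Require $B(l)=0$ throughout the block, and prescribe the following outcomes.

- In each of the first $d$ slots, a nonempty system makes a down-move, or there is a pause if both are empty. Arrivals are common, so neither system gains a job, and both end up empty.
- Then, for $i=1,\dots,U$ in turn, the two systems together make $K$ up-moves at $i$ followed by $K$ down-moves at $i$. At the state $Ke_i$, all links of queue $i$ are scheduled, by Observation 1(b).

These outcomes make the block good, and each slot meets its requirements with conditional probability at least $p/2$. This proves (8).

*Step 3: There are linearly many good blocks.* Let $L_k=\log W(l_k)\ge0$. By (1) and (4),
$$L_0=O(\sqrt t)\qquad\text{and}\qquad|L_{k+1}-L_k|\le h:=m(K+U)\log M.$$
Put $a=(h+\varepsilon)/\delta$ and
$$\xi_k=L_{k+1}-L_k-aI_k.$$
Then $|\xi_k|\le h+a$ and $\mathbb E[\xi_k\mid\mathcal F_{l_k}]\le-\varepsilon$. With more than $d$ jobs, the last inequality follows from (7) and Jensen's inequality. With at most $d$ jobs, it follows from (8), since $h-a\delta=-\varepsilon$.

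Let $n=\lfloor(t-s)/m\rfloor$. The Azuma–Hoeffding inequality gives
$$\mathbb P\Bigl[\sum_{k<n}\xi_k>-\frac{\varepsilon n}2\Bigr]\le\exp\Bigl(-\frac{\varepsilon^2n}{8(h+a)^2}\Bigr)=e^{-\Omega(t)}.$$
Outside this event, for large $t$,
$$\sum_{k<n}I_k=\frac1a\Bigl(L_n-L_0-\sum_{k<n}\xi_k\Bigr)\ \ge\ \frac1a\Bigl(\frac{\varepsilon n}{2}-O(\sqrt t)\Bigr)\ \ge\ \Upsilon(t).$$

Consider the end of the last good block among these $n$. Both systems are empty, and the learner has at least $\Upsilon(t)$ samples of every link. Since $\Upsilon$ is nondecreasing, it does not explore again before time $t$. The two systems therefore make identical transitions up to time $t$, which proves (6).

Finally, $|Q(t)-Q^*(t)|\le|Q(0)|+Ut$ always holds. Lemma 4.1 and (6) give
$$\mathbb E\,|Q(t)-Q^*(t)|\le(|Q(0)|+Ut)\bigl(e^{-\Omega(\log^3t)}+e^{-\Omega(t)}\bigr)=e^{-\Omega(\log^3t)}.$$
Enlarging $C$ covers small $t$. The bound is summable, so the series defining the regret converges absolutely. ∎

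**Remark 4.1.** For $K=1$, rates equal to one are also allowed. The workload $w(q)=\sum_iq_i/\mu_{i1}$ has bounded increments and the constant drift $\sum_i\lambda_i/\mu_{i1}-1$ away from $0$. By (H) and optional stopping, this drift is negative. Hence $V=e^{\zeta w}$ satisfies (4) for small $\zeta>0$ and a suitable $r>1$. In Step 2, up-moves and pauses now occur only at $0$, so the factor $(1-\mu_{\max})^K$ may be omitted from $p$. The rest is unchanged.

**Remark 4.2.** The same bound gives finite regret for discounted costs. The proof also applies to any other family of feasible scheduling rules $\phi_\nu$ that satisfies Observation 1.

## Appendix A. Examples concerning the assumptions.

### A.1. Monotonicity.

**Example A.1.** Take the max-weight form with $U=3$, $K=2$, unit costs, and
$$\mu=\begin{pmatrix}0.5&0.8\\0.1&0.7\\0.9&0.2\end{pmatrix}.$$
The schedule at $(1,1,0)$ is $\{(1,1),(2,2)\}$, and the schedule at $(1,1,1)$ is $\{(3,1),(1,2)\}$. The job in queue 1 leaves with probability $0.5$ from the smaller state and $0.8$ from the larger one. No coupling preserves the order of these states, so the comparison in the proof of [4, Lemma D.5] is unavailable for this form of the rule.

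### A.2. The conventions of Section 2.

In the next two examples, $U=2$, the costs equal one, $Q(0)=0$, and each queue has a positive-rate link. The arrival rates are positive unless stated otherwise, and $\lambda_1+\lambda_2<\mu_+$. Then $|X|$ has bounded increments and uniformly negative drift away from $0$, so (3) holds.

Suppose that the queue-length error decays faster than every power of $t$. By the Borel–Cantelli lemma, almost surely $Q(t)=Q^*(t)$ for all large $t$. The departure vector has only finitely many possible laws, so two different laws at a common state separate the systems with probability bounded below. The conditional Borel–Cantelli lemma then gives:

$(*)$ Almost surely, the two systems eventually have the same state and the same departure law in every slot.

Both examples contradict $(*)$.

**Example A.2 (An unused link).** Take an unambiguous instance of one of the following kinds:

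- $K=1$ and $\lambda_2=0$;
- $K=2$, $\mu_{11}=\mu_{22}=1$, and $\mu_{12},\mu_{21}\in(0,1)$;
- $K=2$ and $\mu_{21}=0$, with a rule that idles rather than use a link of weight zero.

In each case, $Q^*$ never schedules $(2,1)$. Lemma 4.1 still holds, so by $(*)$ the learner eventually samples this link only by exploring. The link lies in exactly one of the two exploration schedules. The strong law therefore gives $N_{21}(t)\le(1+o(1))\log^3t<\Upsilon(t)$ for large $t$, and the learner eventually explores whenever $B(t)=1$.

The chain $Q^*$ visits $e_1$ with positive frequency, independently of the coins, and the sum of $\beta_t$ over these visits diverges. At infinitely many of them, the learner uses the exploration schedule that omits the link chosen by $Q^*$. This contradicts $(*)$.

**Example A.3 (A tie between matchings).** Take the max-weight form with
$$\mu=\begin{pmatrix}0.8&0.6\\0.4&0.2\end{pmatrix}.$$
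Here $\Delta=0.2$, but both perfect matchings are maximizers at $(1,1)$. The chain $Q^*$ visits $2e_1$ and $2e_2$ with positive frequency. By $(*)$, the learner's sample counts grow linearly, and exploration stops. Distinct feasible schedules have distinct departure laws, so the systems eventually use the same schedules and see the same outcomes. Their empirical rates thus differ by $O(1/t)$ almost surely.

Let $D_n$ be the value of $\hat\mu_{11}+\hat\mu_{22}-\hat\mu_{12}-\hat\mu_{21}$ computed from the samples of $Q^*$ at its $n$th visit to $(1,1)$. Over the i.i.d. cycles between these visits, the sums of centered outcomes of the four links have mean zero, are uncorrelated, and have finite positive variances. Hence $\sqrt nD_n$ converges to a nondegenerate centered normal law.

Each of the events $\{\sqrt nD_n>1\text{ infinitely often}\}$ and $\{\sqrt nD_n<-1\text{ infinitely often}\}$ therefore has positive probability. On one of them, the learner infinitely often chooses the matching that $Q^*$ does not use. This contradicts $(*)$.
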